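# THE ORDER OF INDEPENDENCE REQUIRED BY THE DIMENSIONALITY REDUCTION PRINCIPLE IN PROJECTION PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** An additive projection pursuit regression function in $R^d$, with $q$-smooth components and model dimension $r$, is estimated from observations any $k$ of which are independent. The minimax $L_1$-rate on an interior cube is shown to be $n^{-q/(2q+d^*)}$, where
$$d^*=\max\Big\{r,\ 1+\frac{d-1-\lfloor k/4\rfloor}{\lfloor k/2\rfloor}\Big\}.$$
The upper bound holds if the covariates are independent, or their density is known, or $q\ge d-1$. The lower bound holds if $d^*=r$ or $2q>d-d^*$, and for every $q$ if $k$-wise independence is relaxed to a variance inequality. Thus, without interactions and for $q\ge(d-1)/2$, Stone's dimensionality reduction principle holds if and only if $k\ge4(d-1)$. The same rates are obtained for densities and, up to logarithms, for multiplicative models and under geometric mixing of finite order.

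*Key words and phrases:* Dimensionality reduction, $k$-wise independence, minimum distance estimation, model selection, moment problem, projection pursuit, rates of convergence.

## 1. Introduction

A $q$-smooth regression function on a cube in $R^d$ can be estimated from $n$ independent observations at the rate $n^{-q/(2q+d)}$, and no faster (Stone (1982)). Suppose that the function is a sum or a product of smooth components, each depending on at most $r$ coordinates or linear combinations of coordinates. According to the *dimensionality reduction principle* (Stone (1985)), $r$ should then take the place of $d$.

For independent observations, the principle has been established in projection pursuit and related models by Chen (1991), Nicoleris and Yatracos (1997), Gaïffas and Lecué (2007) and Baraud and Birgé (2014). Yatracos (2004) asked whether it survives dependence. He treated $\phi$-mixing, and expected the principle to extend to other kinds of dependence once an exponential inequality is available. Results for additive or composite functions under other mixing conditions are given by Kurisu, Fukami and Koike (2022), Deb and Mukherjee (2024) and Kengne and Wade (2024).

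All these conditions restrict the joint law of arbitrarily many observations. The variance of a linear estimate, in contrast, involves the observations only two at a time (see Bosq (1998)). One may therefore ask how many observations must be controlled at a time for the principle to hold, and what rate is attainable with fewer. In this work both questions are answered for the projection pursuit models of Yatracos (2004). For $k\ge2$ put
$$m=\lfloor k/2\rfloor,\qquad d_k=\frac{d-1+\lceil m/2\rceil}{m}=1+\frac{d-1-\lfloor k/4\rfloor}{\lfloor k/2\rfloor}.\tag{1.1}$$
Under $k$-wise independence, and the conditions on design and smoothness stated in the abstract, the dimension that governs the optimal rate on an interior cube is $\max(r,d_k)$. For example, when $d=5$ and $r=1$:

| $k$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 | 12, 13 | 14, 15 | $\ge16$ |
|---|---|---|---|---|---|---|---|---|
| dimension | 5 | 5/2 | 2 | 3/2 | 7/5 | 7/6 | 8/7 | 1 |

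In particular, no exponential inequality for the responses is needed. In the additive model a fixed order of independence gives the rate of independent sampling, with no logarithmic loss. This order does not depend on the number of ridge components or on the angles between their directions.

Earlier work on $k$-wise independence includes the stationary counterexample to the central limit theorem of Bradley and Pruss (2009), and the bounds of O'Donnell and Zhao (2018) on the distance to a $k$-wise independent law. Four known ideas are used below:

- the link with the moment problem (Benjamini, Gurel-Gurevich and Peled (2012));
- hiding a signal by matching normal moments (Diakonikolas, Kane and Stewart (2017));
- the correction of small mixed moments (Alon, Goldreich and Mansour (2003));
- the near orthogonality of ridge functions with vanishing moments (Siegel and Xu (2021)).

## 2. Definitions, the models, the tools

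The notation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the fixed parameters of the problem, and $a\sim b$ means $a\lesssim b\lesssim a$. Let $\mathcal X=[0,1]^d$, $d\ge2$. As in Stone (1982), the error is measured away from the boundary of the design: $\mathcal X_0$ is a fixed closed cube in the interior of $\mathcal X$, and $\|\theta\|=\int_{\mathcal X_0}|\theta|\,dx$. The norm of $L_2(\mathcal X,dx)$ is $\|\cdot\|_2$.

Write $q=p_0+\alpha$, with $p_0$ an integer and $0<\alpha\le1$, and fix $L>1$. Let $\Theta_{q,j}$ consist of the functions on $R^j$ whose derivatives of orders $0,\ldots,p_0$ are bounded by $L$, those of order $p_0$ being $\alpha$-Hölder with constant $L$.

*The additive model.*
$$\theta(x)=\sum_{j=1}^{K_1}\theta_j(B_jx)+\sum_{j=1}^{K_2}\psi_j(x_{S_j}).$$

*The multiplicative model.*
$$\theta(x)=\prod_{j=1}^{K_1}\theta_j(B_jx)\prod_{j=1}^{K_2}\psi_j(x_{S_j}).$$

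Here $K_1\ge1$ and $K_2\ge0$ are fixed, and $K=K_1+K_2$. Each $B_j$ is an unknown $s\times d$ matrix with orthonormal rows, and $\theta_j\in\Theta_{q,s}$. Each $S_j$ is an unknown set of $r_j$ coordinates, and $\psi_j\in\Theta_{q,r_j}$. The model dimension is $r=\max(s,r_1,\ldots,r_{K_2})\le d-1$. Either model is denoted by $\Theta$. The case $s=1$ gives the super-models of Yatracos (2004).

DEFINITION 2.1. Identically distributed observations are *$k$-wise independent* if any $k$ of them are independent. They satisfy the *variance inequality* with constant $\Lambda\ge1$ if
$$ET^2\le\Lambda E^*T^2\tag{2.1}$$
whenever $T$ is a sum of square integrable functions, each involving at most $m=\lfloor k/2\rfloor$ observations. Here $E^*$ refers to independent observations with the same marginal law.

Expanding the square shows that $k$-wise independence implies (2.1) with $\Lambda=1$.

Under independence, choosing among $N$ linear models of dimension $D$ adds a term of order $n^{-1}\log N$ to the squared error (Barron, Birgé and Massart (1999)). The next two propositions show that $\log N$ is now replaced by
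$$\Psi(N,D)=\big(ND^{\lceil m/2\rceil}\big)^{1/m}.$$
For ridge functions at resolution $1/M$ one has $N\sim M^{d-1}$ and $D\sim M$, so that $\Psi\sim M^{d_k}$.

PROPOSITION 2.1. *Assume (2.1) and $D\lesssim n$. For $b=1,\ldots,N$, let $V_b$ be a centered $R^D$-valued function of one observation, with value $V_{b,i}$ at the $i$-th observation. Suppose that, for each $p\ge2$ and all unit vectors $u$,*
$$E|V_b|^p\lesssim D^{p/2},\qquad E|u^TV_b|^p\lesssim D^{p/2-1}.$$
*Then*
$$E\max_{b\le N}\Big|n^{-1/2}\sum_{i=1}^nV_{b,i}\Big|^2\lesssim D+\Psi(N,D).$$

Let $\mathcal G$ be the Gauss–Hermite quadrature law with $m+1$ nodes. It is symmetric, and has the moments of $N(0,1)$ up to order $2m+1$. Let $\pi$ be the law of $\gamma=(b,\zeta)$, where $b$ is uniform on $N$ indices and, independently, $\zeta$ has law $\mathcal G^D$.

PROPOSITION 2.2. *Fix $\eta,C_0>0$. For each $n$, let $\Omega=(\Omega_1,\ldots,\Omega_n)$ be an i.i.d. sample, and let $F_1,\ldots,F_N$ be $R^D$-valued functions whose values have $\ell_1$-norm at most $n^\eta$. Suppose that $D\to\infty$, $N/D^{\lfloor m/2\rfloor}\to\infty$, $ND\le n^{1-4\eta}$, and*
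$$E\Big(\sum_bz_b^TF_b(\Omega_1)\Big)^2\le\frac{C_0}{D}\sum_b|z_b|^2\quad\text{for all }z_1,\ldots,z_N\in R^D.\tag{2.2}$$
*For any sufficiently small constant $c>0$, put*
$$\delta=c\{\Psi(N,D)/n\}^{1/2},\qquad v_\gamma=\delta\,\zeta^TF_b,\qquad v_0=0.$$
*Then, for large $n$, there is a conditional law, given $\Omega$, of a vector $\xi\in[-1/4,1/4]^n$ with the following properties.*

a) *$E(\prod_{i\in S}\xi_i\mid\Omega)=0$ whenever $1\le|S|\le2m+1$.*

b) *Given $(\Omega,\xi)$, let $\sigma_1,\ldots,\sigma_n$ be independent signs with means $v_\gamma(\Omega_i)+\xi_i$. Let $Q_\gamma$ be the law of $(\Omega,\sigma)$, and define $Q_0$ likewise from $v_0$. There are measures $R_\gamma$, each of mass at least $1/2$, such that*
$$Q_\gamma\ge\tfrac18R_\gamma,\qquad Q_0\ge\tfrac18\int R_\gamma\,\pi(d\gamma).$$

By a), the pairs $(\Omega_i,\sigma_i)$ are $(2m+1)$-wise independent under $Q_\gamma$, with regression function $v_\gamma$.

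To apply this to ridge functions, fix an infinitely differentiable $\varphi_0$ with compact support in $(0,1)$, scaled so that $\varphi=\varphi_0^{(d)}$ has $\sup|\varphi|=1$. For a positive integer $M$, let $b$ range over $N\sim M^{d-1}$ unit vectors with nonnegative coordinates and mutual distances at least $1/M$. Put $D=\lceil M\sqrt d\,\rceil$ and
$$F_b(x)=\big(\varphi(Mb^Tx-l)\big)_{l=0}^{D-1}.\tag{2.3}$$

PROPOSITION 2.3. *The functions (2.3) satisfy $\|\sum_bz_b^TF_b\|_2^2\lesssim M^{-1}\sum_b|z_b|^2$.*

The matrix Chernoff inequalities will also be used (Tropp (2012), Theorem 1.1). Let $\Sigma$ be a sum of independent nonnegative definite $p\times p$ matrices of norm at most $R$, and let the eigenvalues of $E\Sigma$ lie in $[\mu_-,\mu_+]$. Then
$$P[\lambda_{\min}(\Sigma)\le\mu_-/2]\le pe^{-\mu_-/(8R)},\qquad P[\lambda_{\max}(\Sigma)\ge6\mu_+]\le p2^{-6\mu_+/R}.\tag{2.4}$$

## 3. The minimum distance estimate, the frequency sets, the assumptions

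By Proposition 2.2, one cannot afford to discretize all the directions jointly. Instead, the spectrum of $\theta$ is covered by sets of frequencies. The noise energy on a union of sets is at most the sum of the energies, so the sets can be controlled one at a time, however close the directions are.

Define
$$d^*=\max\Big\{r,\ \frac{s(d-s+\lceil m/2\rceil)}m\Big\},\qquad\delta_n=n^{-q/(2q+d^*)}.\tag{3.1}$$
For $s=1$ this is $d^*=\max(r,d_k)$. Let $M=2^J$ be the largest power of two not exceeding $n^{1/(2q+d^*)}$.

Number the components $1,\ldots,K$. Each depends on $x$ through its projection on a subspace. For a component $\theta_j$, let $\mathcal N_{j,l}$ be a $2^{-l}$-net of the $s$-dimensional subspaces, in the operator norm of the projections, with $|\mathcal N_{j,l}|\lesssim2^{ls(d-s)}$. For an interaction, let $\mathcal N_{j,l}$ consist of all coordinate subspaces of its dimension.

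A *pattern* is a family $(l_j)_{j\in I}$ of nonnegative integers. The set $I$ is any singleton in the additive model, and is $\{1,\ldots,K\}$ in the multiplicative model. The *level* of the pattern is $l=\sum_{j\in I}l_j$. For $l\le J$, put $\varrho_l=2^{(J-l)/(2d)}$. The *frequency sets* of the pattern are
$$T=\Big\{\kappa\in Z^d:\ \operatorname{dist}\Big(\kappa,\sum_{j\in I}\{z\in E_j:|z|\le2^{l_j}\}\Big)\le\varrho_l+K\Big\},\qquad E_j\in\mathcal N_{j,l_j}.$$
Let $\mathcal U$ be the family of unions obtained by choosing one frequency set for every pattern of level at most $J$. Write $e_\kappa(x)=e^{2\pi i\kappa^Tx}$, and let $\mathcal T_U$ be the space of real trigonometric polynomials with frequencies in $U$.

Fix an infinitely differentiable $\chi$ with compact support in $(0,1)^d$, such that $0\le\chi\le1$ and $\chi=1$ on $\mathcal X_0$. Put $\langle u,v\rangle_*=\int uvg\,dx$ when the density $g$ of $X$ is known, and $\langle u,v\rangle_*=n^{-1}\sum u(X_i)v(X_i)$ otherwise.

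DEFINITION 3.1. Let $\hat u$ minimize
$$\|u\|_*^2-\frac2n\sum_{i=1}^n\chi(X_i)Y_iu(X_i)$$
over $\bigcup_{U\in\mathcal U}\mathcal T_U$. The minimum distance estimate $\hat\theta_n$ is $\hat u$ truncated at $\pm\sup_{\theta\in\Theta}\sup|\theta|$.

The assumptions are as follows.

(A1) The pairs $(X_i,Y_i)$, $i\le n$, are identically distributed and $k$-wise independent.

(A1′) The pairs are identically distributed and satisfy (2.1) for a fixed $\Lambda>1$.

(A2) $E(Y\mid X=x)=\theta(x)$ with $\theta\in\Theta$, and $E(|Y|^p\mid X)\le c_p$ for all $p$, with fixed $c_p\ge1$.

(A3) $X$ has a density $g$ on $\mathcal X$, with $0<A_1\le g\le A_2<\infty$.

(A4) One of the following holds: (i) $X_1,\ldots,X_n$ are independent; (ii) $g$ is known; (iii) $q\ge d-1$.

(A5) Given $X=x$, the response has density $f(\cdot\mid x,\theta(x))$, where $f$ is known. For some $|t_0|<L$, the densities $f_t=f(\cdot\mid x,t_0+t)$ have a score $\ell(x,y)$ such that, uniformly in $x$,
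$$\int|\ell|^pf_0\lesssim1\ \text{ for each }p,\qquad\int\big\{\sqrt{f_t}-\sqrt{f_0}(1+t\ell/2)\big\}^2\lesssim t^4\ \text{ for small }|t|.$$

Assumption (A1′) is a weaker alternative to (A1). Assumption (A4) serves only to compare $\|\cdot\|_*$ with $\|\cdot\|_2$. Assumption (A5) is used only in a lower bound, where $\theta$ may be any regression-type function. It holds for the normal, Bernoulli and Poisson families at interior parameter values.

## 4. Optimal rates of convergence

Put $L_n=1$ in the additive model and $L_n=(\log n)^{K-1}$ in the multiplicative model.

THEOREM 4.1. *Let $q>0$, $k\ge2$ and $1\le s\le d-1$. Under (A1) or (A1′), together with (A2)–(A4),*
$$E\|\hat\theta_n-\theta\|\lesssim L_n\,n^{-q/(2q+d^*)},$$
*uniformly in $\theta$ and in the joint law of the observations.*

The lower bounds need only one ridge component.

THEOREM 4.2. *Let $s=1$ and $d_k>1$. Let the covariates be independent, with a given density satisfying (A3). In either model, for large $n$,*
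$$\inf_{T_n}\sup E\|T_n-\theta\|\gtrsim n^{-q/(2q+d_k)},$$
*where the infimum is over all estimates, and the supremum is over $\theta\in\Theta$ and the joint laws specified in any one of the following cases:*

a) *(A1) holds, $Y\in\{-1,1\}$ has conditional mean $\theta(X)$, and $2q>d-d_k$;*

b) *(A1′) holds, $Y$ is as in* a), *and $q>0$ is arbitrary;*

c) *(A1) holds, $f$ is any given family satisfying (A5), and $2q>\max(d-d_k,d_k)$.*

*In* a) *and* c) *the supremum may be restricted to samples from strictly stationary, $k$-wise independent, geometrically $\phi$-mixing sequences.*

The mixing constants in the last assertion depend on $n$, so there is no conflict with upper bounds that involve $\sum\phi(j)$.

COROLLARY 4.1. *Consider the additive model with $s=1$, under (A2)–(A4).*

a) *Under (A1′), the minimax risk is of exact order $n^{-q/(2q+d^*)}$ for every $q>0$.*

b) *Under (A1), the same is true if $d^*=r$ or $2q>d-d^*$. For $k=2,3$ the order is therefore $n^{-q/(2q+d)}$, for every $q>0$.*

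c) *Under (A1) and for $q\ge(d-1)/2$, the rate $n^{-q/(2q+r)}$ is attainable if and only if*
$$(r-1)\lfloor k/2\rfloor+\lfloor k/4\rfloor\ge d-1.$$
*Without interactions, this condition is $k\ge4(d-1)$.*

For general $s$, (3.1) gives $d^*=r$ as soon as $k\ge4(d-s)$. Hence $4(d-1)$ is the least order of independence under which, given (A2)–(A4), the principle holds in all the additive models of Section 2.

The coincidence of the rates for regression functions and for densities, which motivates Yatracos (2004), persists.

COROLLARY 4.2. *Let $X_1,\ldots,X_n$ be $k$-wise independent, with common density $\theta\in\Theta$ on $\mathcal X$. The bound of Theorem 4.1 is attainable for every $q>0$. The bound of Theorem 4.2 holds if $s=1$, $d_k>1$ and $2q>d-d_k$.*

Finally, exact independence can be replaced by mixing of finite order. Let $\alpha_k(j)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ and $B$ determined by two groups of observations, at most $k$ in total, with the second group starting at least $j$ time units after the first ends.

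COROLLARY 4.3. *For a stationary sequence satisfying (A2)–(A4) and $\alpha_k(j)\le Ce^{-cj}$, the bound of Theorem 4.1 is attainable with $n/\log n$ in place of $n$.*

The sequences in Theorem 4.2 a) have $\alpha_k\equiv0$. The exponent is therefore optimal under the conditions on $s$ and $q$ in Corollary 4.1 b).

## 5. Concluding remarks

When only $k$ observations at a time are controlled, the entropy of the model no longer determines the rate. The number of directions enters through $\Psi(N,D)$, and the principle holds when this quantity does not exceed the order of the number of coefficients to be fitted.

Several points are not settled here. Under exact $k$-wise independence, the optimal rate is not determined when $d_k>r$ and $2q\le d-d_k$, which can occur only for $k\ge4$. The exponent in (3.1) is not claimed to be optimal when $s\ge2$ and $d^*>r$, nor is the factor $L_n$ in the multiplicative model. The upper bounds concern conditional means and densities on an interior cube; other regression-type functions, and the error near the boundary, remain to be treated.

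## Appendix

PROOF OF PROPOSITION 2.1. Fix $b$ and omit it. Put $S_j=n^{-1/2}\sum_{i\le j}V_i$ and $\Delta=|S_n|^2-E|V|^2$. Then
$$\Delta=\frac2{\sqrt n}\sum_jS_{j-1}^TV_j+\frac1n\sum_j(|V_j|^2-E|V|^2).$$

Suppose first that the observations are independent, and let $p\ge2$. The Marcinkiewicz–Zygmund inequality gives $E^*|S_j|^p\lesssim D^{p/2}$. It also bounds the $L_p$-norm of the second term of $\Delta$ by $CD/\sqrt n\lesssim\sqrt D$. The first term is a martingale. By the Burkholder–Rosenthal inequality (Burkholder (1973), Theorem 21.1), its $p$-th absolute moment is at most a constant times
$$E^*\Big(\frac1n\sum_j|S_{j-1}|^2\Big)^{p/2}+n^{1-p/2}D^{p/2}D^{p/2-1}\lesssim D^{p/2}.$$
Thus $E^*|\Delta|^p\lesssim D^{p/2}$.

Let $H=\Delta^m$ for even $m$, and $H=|S_n|^2\Delta^{m-1}$ for odd $m$. In both cases $H\ge(\Delta_+)^m$ and $E^*H\lesssim D^{\lceil m/2\rceil}$. Moreover, $H$ is a sum of squares of polynomials of degree $m$ in $V_1,\ldots,V_n$. Hence (2.1) gives $EH\lesssim D^{\lceil m/2\rceil}$ for the dependent observations. Restoring $b$,
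$$E\max_b|S_{b,n}|^2\le CD+\Big(\sum_bEH_b\Big)^{1/m}\lesssim D+\Psi(N,D).\qquad\square$$

The main step towards Proposition 2.2 is to hide a rare, large perturbation from all moments up to order $2m+1$.

LEMMA A.1. *There are $c_0>0$ and $D_0$, depending only on $m$, with the following property. Let $D\ge D_0$, $\lambda\ge1$ and $\lambda^mD^{\lfloor m/2\rfloor}\le c_0N$. Then there is a spherically symmetric $Z\in R^D$, with $|Z|^2\le2D$, such that $Z+\sqrt\lambda\,I\zeta$ has the moments of $N(0,\mathrm{Id})$ up to order $2m+1$. Here $Z,I,\zeta$ are independent, $I$ is Bernoulli with mean $1/N$, and $\zeta$ has law $\mathcal G^D$.*

PROOF. Put $y=|u|^2/2$. Up to degree $2m+1$ in $u$, the moment generating function of $\sqrt\lambda I\zeta$ agrees with $1+(e^{\lambda y}-1)/N$. Write the reciprocal of this series as $\sum_ia_iy^i/i!$. Then $a_0=1$ and
$$a_i=-\frac{\lambda^i}N\{1+O(1/N)\},\qquad1\le i\le m.$$
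Since $N\ge1/c_0$, these coefficients are negative when $c_0$ is small.

Let $W$ be chi-squared with $D$ degrees of freedom. For a bounded, spherically symmetric $Z$,
$$Ee^{u^TZ}=\sum_j\frac{E|Z|^{2j}}{EW^j}\frac{y^j}{j!}.$$
It is therefore enough to arrange that $E|Z|^{2j}=EW^j\sum_i\binom jia_i$ for $j\le m$. Equivalently, every polynomial $P$ of degree at most $m$ must satisfy
$$EP(|Z|^2)=\sum_i\frac{a_i}{i!}E\{W^iP^{(i)}(W)\}.$$
Put $W'=(W-D)/\sqrt D$. The moments required of $(|Z|^2-D)/\sqrt D$ are then
$$\mu_j=EW'^j+\sum_{i=1}^j\binom jia_iD^{i/2}E\{(W/D)^iW'^{\,j-i}\},\qquad0\le j\le m.$$

The expectations in this formula are bounded uniformly in $D$, and $|a_i|D^{i/2}=O(c_0)$ for $1\le i\le2\lfloor m/2\rfloor$. The only remaining term has $i=j=m$ with $m$ odd. It equals
$$a_mD^{m/2}\{1+O(1/D)\}=a_mD^{m/2}+O(c_0),$$
and will be supplied by an atom at $Z=0$. Put $\beta=-a_m$ for odd $m$, and $\beta=0$ for even $m$. Since $\beta D^{j/2}=O(c_0)$ for $j<m$,
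$$\mu_j-\beta(-\sqrt D)^j=EW'^j+O(c_0),\qquad0\le j\le m.\tag{A.1}$$

As $D\to\infty$, the moments of $W'$ tend to those of $N(0,2)$. Up to order $m$, the latter are the moments of a law with positive weights on $m+1$ fixed nodes, namely $\mathcal G$ dilated by $\sqrt2$. The Vandermonde matrix of these nodes is invertible. For small $c_0$ and large $D$, the numbers (A.1) are therefore also the moments of positive weights on these nodes.

Adding mass $\beta$ at $-\sqrt D$ gives a probability law with moments $\mu_j$. For large $D$ it is supported in $[-\sqrt D,\sqrt D]$. Take it as the law of $(|Z|^2-D)/\sqrt D$. $\square$

PROOF OF PROPOSITION 2.2. Put $\lambda=(c_0N/D^{\lfloor m/2\rfloor})^{1/m}$, which tends to infinity, and $a^2=c_1D/n$, where $0<c_1\le1/(6C_0)$. Let $\Phi_b$ be the $n\times D$ matrix with rows $aF_b(\Omega_i)^T$, and let $H=\sum_b\Phi_b\Phi_b^T$.

If $F=(F_1,\ldots,F_N)$, then $H$ has the same norm as $a^2\sum_iF(\Omega_i)F(\Omega_i)^T$. Apply (2.4) with $\mu_+=C_0n/D$ and $R=Nn^{2\eta}$. It shows that the event $\mathcal E=\{H\le\mathrm{Id}\}$ has probability tending to one. Also,
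$$H_{ii}\le a^2Nn^{2\eta}\lesssim n^{-2\eta}.\tag{A.2}$$
Outside $\mathcal E$, set $\xi=0$. From now on fix $\Omega\in\mathcal E$.

*Matching the moments.* Take independent copies $(Z_b,I_b,\zeta_b)$ of the variables of Lemma A.1, and an independent $\varepsilon$ with law $\mathcal G^n$. Define
$$G=(\mathrm{Id}-H)^{1/2}\varepsilon+\sum_b\Phi_bZ_b,\qquad V=\sqrt\lambda\sum_bI_b\Phi_b\zeta_b.$$
Replacing $\varepsilon$ and each $Z_b+\sqrt\lambda I_b\zeta_b$ by standard normal vectors does not change the moments of $G+V$ up to order $2m+1$. After this replacement, $G+V$ is $N(0,\mathrm{Id})$. Hence
$$E\prod_{i\in S}(G_i+V_i)=0,\qquad1\le|S|\le2m+1.\tag{A.3}$$

*Truncation.* Since $(1-\sqrt{1-x})^2\le x$ on $[0,1]$, the $i$-th row of $(\mathrm{Id}-H)^{1/2}-\mathrm{Id}$ has squared length at most $H_{ii}$. Spherical symmetry and $|Z_b|^2\le2D$ give $E|u^TZ_b|^p\lesssim|u|^p$. By the Marcinkiewicz–Zygmund inequality and (A.2),
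$$E|G_i-\varepsilon_i|^p\lesssim n^{-\eta p}\quad\text{for each }p\ge2.$$
Next, $a^2\lambda\lesssim ND/n\le n^{-4\eta}$, so $|V_i|\lesssim n^{-\eta}\sum_bI_b$. All moments of $\sum_bI_b$ are bounded, and thus $E|V_i|^p\lesssim n^{-\eta p}$.

Let $z^*$ be the largest node of $\mathcal G$, put $C_1=4(z^*+2)$, and set
$$\xi^0=C_1^{-1}G\,1\{\max_i|G_i-\varepsilon_i|\le1\},\qquad\tilde\xi=\xi^0+C_1^{-1}V\,1\{\max_i|V_i|\le1\}.$$
Both vectors lie in $[-1/4,1/4]^n$. The probability that either indicator vanishes decreases faster than any power of $n$. By (A.3) and the Cauchy–Schwarz inequality, so do the numbers $\beta_S=E\prod_{i\in S}\tilde\xi_i$, uniformly in $1\le|S|\le2m+1$ and $\Omega\in\mathcal E$.

*Exact correction.* Define $\xi$ by the following mixture:

- with probability $1/2$, let $\xi=\tilde\xi$;
- for each such $S$, with probability $4^{|S|}|\beta_S|/2$, let $\xi$ be uniform on the points of $\{-1/4,1/4\}^n$ at which $\prod_{i\in S}\xi_i$ has the sign opposite to $\beta_S$;
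- with the remaining probability, which is positive for large $n$, let $\xi=0$.

The component indexed by $S$ cancels the contribution $\beta_S/2$, and gives mean zero to the product over every other nonempty set. This proves a).

*The common part.* Put $\delta=a\sqrt\lambda/C_1$. This has the stated form, and any sufficiently small $c$ is obtained by the choice of $c_1$. Since $|v_\gamma|\lesssim n^{-\eta}$, the means of the signs lie in $[-1/2,1/2]$.

Let $R_\gamma$ be the law of $(\Omega,\sigma)$, restricted to $\mathcal E$, when the signs have means $v_\gamma(\Omega_i)+\xi_i^0$. With probability at least $1/4$ all the $I_b$ vanish, and then $\tilde\xi=\xi^0$. Thus $Q_\gamma\ge R_\gamma/8$. With probability at least $1/4$ exactly one $I_b$ equals one. In that case $\tilde\xi_i=\xi^0_i+v_\gamma(\Omega_i)$, where $\gamma$ has law $\pi$ and is independent of $\xi^0$. Thus $Q_0\ge\frac18\int R_\gamma\,\pi(d\gamma)$. $\square$

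PROOF OF PROPOSITION 2.3. Put $h_b(t)=\sum_lz_{b,l}\varphi(Mt-l)$, and define $u_b$ in the same way from $\varphi_0$. The squared $L_2(R)$-norms of both functions are $\lesssim|z_b|^2/M$. Their Fourier transforms satisfy $|\hat h_b(\tau)|=(2\pi|\tau|/M)^d|\hat u_b(\tau)|$.

Choose a Schwartz function $\omega\ge0$ with $\omega\ge1$ on $\mathcal X$, whose Fourier transform is supported in the unit ball. Then
$$\Big\|\sum_bz_b^TF_b\Big\|_2^2\le\sum_{b,b'}\iint|\hat h_b(\tau)\hat h_{b'}(\tau')\hat\omega(\tau'b'-\tau b)|\,d\tau\,d\tau'.$$
Fix $(b,\tau)$. The distance of $\tau b$ from the line through $b'$ is at least $|\tau||b-b'|/\sqrt2$. Hence at most $C(1+M/|\tau|)^{d-1}$ directions $b'$ contribute, each on an interval of values $\tau'$ of length at most 2. Using $2|xy|\le|x|^2+|y|^2$ and symmetry, the right side is at most a constant times
$$\sum_b\int|\hat h_b(\tau)|^2(1+M/|\tau|)^{d-1}d\tau\lesssim\sum_b\int(|\hat h_b|^2+|\hat u_b|^2)\lesssim\frac1M\sum_b|z_b|^2.\qquad\square$$

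PROOF OF THEOREM 4.1. The number of patterns of level $l$ is $K$ in the additive model, and at most $(l+1)^{K-1}$ in the multiplicative model.

*Approximation.* Let $h$ be a bounded function on $R^d$ with spectrum in a compact set $\mathcal S$. For $\varrho\ge1$ and each fixed $A>0$,
$$\sum_{\operatorname{dist}(\kappa,\mathcal S)>\varrho}\Big|\int\chi h\,\bar e_\kappa\,dx\Big|^2\lesssim\varrho^{-2A}\sup|h|^2.\tag{A.4}$$
To see this, write $\chi=\chi'+\chi''$, where $\hat\chi'$ is $\hat\chi$ times a smooth cutoff dilated to the ball of radius $\varrho$. The function $\chi'h$ contributes nothing at the frequencies in (A.4). Every Schwartz seminorm of $\chi''$ is $O(\varrho^{-A})$, so the periodization of $\chi''h$ is bounded by $C\varrho^{-A}\sup|h|$. Parseval's identity gives (A.4).

By the Littlewood–Paley decomposition, each component of $\theta$ is a sum, over $l\ge0$, of functions bounded by $C2^{-lq}$ with spectrum in the ball of radius $2^l$. Expanding the sum or the product expresses $\theta$ as a series with one term for each pattern. A term of level $l$ is bounded by $C2^{-lq}$. Its spectrum lies in the Minkowski sum of the balls of radii $2^{l_j}$ in the true subspaces.

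Replacing these subspaces by their nearest net elements moves each point of the Minkowski sum by at most $K$. So, for $l\le J$, one of the frequency sets of the pattern contains all integer points within $\varrho_l$ of the spectrum. Apply (A.4) with $A=2d(q+1)$, and discard the terms with $l>J$. This gives a nonrandom $u^\circ$ in one of the spaces $\mathcal T_U$ such that
$$\|u^\circ-\chi\theta\|_2\lesssim L_n\Big(\sum_{l\le J}2^{-lq}2^{-(J-l)(q+1)}+2^{-Jq}\Big)\lesssim L_n\delta_n.\tag{A.5}$$

*The noise.* Put
$$\nu(u)=\frac1n\sum_i\chi(X_i)Y_iu(X_i)-\langle\chi\theta,u\rangle_*,\qquad Z_n^2=\max_{U\in\mathcal U}\sum_{\kappa\in U}|\nu(e_\kappa)|^2.$$
For a pattern of level $l\le J$, write $l=l'+l''$, where $l'$ comes from the $\theta_j$ and $l''$ from the interactions. The pattern has at most $N$ frequency sets, each with at most $D$ elements, where
$$N\sim2^{s(d-s)l'},\qquad D\sim2^{(J-l)/2}2^{sl'+rl''}\lesssim M^r\le n.$$
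By (3.1), $D+\Psi(N,D)\lesssim2^{(J-l)/2}2^{ld^*}$.

For a frequency set $T$, the vector $(\nu(e_\kappa))_{\kappa\in T}$ is the centered sample mean of $(Y'e_\kappa(X))_{\kappa\in T}$. Here $Y'=\chi(X)Y$ if $g$ is known, and $Y'=\chi(X)(Y-\theta(X))$ otherwise. A combination of the $e_\kappa$, $\kappa\in T$, with a unit coefficient vector has $L_2$-norm one and supremum at most $\sqrt D$. So (A2) and (A3) give the moment conditions of Proposition 2.1, after real and imaginary parts are separated. Summing over the patterns, and using $d^*\ge1$,
$$EZ_n^2\lesssim\frac{L_n}n\sum_{l\le J}2^{(J-l)/2}2^{ld^*}\lesssim L_n\frac{M^{d^*}}n\lesssim L_n\delta_n^2.\tag{A.6}$$
The same counts give $|U|\lesssim L_nM^r$ for $U\in\mathcal U$, and $\log|\mathcal U|\lesssim(\log n)^{K+1}$. All the frequencies have length $\lesssim M$.

*The design.* Let $\mathcal D$ be the event that $\|u\|_*^2\ge(A_1/8)\|u\|_2^2$ for all $u\in\mathcal T_{U\cup U'}$ and all $U,U'\in\mathcal U$. We show that
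$$P(\mathcal D^c)\lesssim L_n\delta_n.\tag{A.7}$$
Under (A4)(ii), $\mathcal D$ always holds. Under (A4)(i), apply (2.4) to the empirical Gram matrix of the real Fourier basis of $\mathcal T_{U\cup U'}$. For each pair $U,U'$, the probability of failure is at most $CL_nM^r\exp(-cM^{2q}/L_n)$. Summing over the pairs gives (A.7).

Under (A4)(iii), divide $\mathcal X$ into cubes of side $h\sim1/M$. Let $\operatorname{osc}_Qu$ be the oscillation of $u$ on a cube $Q$. Sobolev's inequality on each cube and Parseval's identity give
$$\sum_Qh^d(\operatorname{osc}_Qu)^2\lesssim\sum_{j=1}^{d+1}h^{2j}\|\nabla^ju\|_2^2\lesssim(hM)^2\|u\|_2^2.$$
Take $hM$ to be a constant so small that the left side is at most $\|u\|_2^2/8$.

Call a cube bad if it contains fewer than $A_1nh^d/2$ covariates, and let $v$ be the total volume of the bad cubes. On the other cubes use $u^2\le2\min_Qu^2+2(\operatorname{osc}_Qu)^2$. On the bad cubes use $u^2\le|U\cup U'|\,\|u\|_2^2$. This yields
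$$\|u\|_2^2\le\frac4{A_1}\|u\|_*^2+\Big(\frac14+v|U\cup U'|\Big)\|u\|_2^2.$$
Thus $\mathcal D$ holds if $v\max|U\cup U'|\le1/4$.

Here $nh^d\gtrsim1$, and by (2.1) the $2m$-th central moment of the count in a cube is $\lesssim(nh^d)^m$. Hence $Ev\lesssim(M^d/n)^m$, and
$$P(\mathcal D^c)\lesssim L_nM^{r-m(2q+d^*-d)}.$$
This gives (A.7) provided $(2m-1)q\ge m(d-d^*)+r$. For $m=1$ the inequality follows from $d^*\ge s(d-s+1)\ge d$ and $q\ge d-1\ge r$. For $m\ge2$ its right side is at most $(m+1)(d-1)\le(2m-1)q$.

*Conclusion.* Up to a term free of $u$, the criterion in Definition 3.1 equals $\|u-\chi\theta\|_*^2-2\nu(u)$. Comparing $\hat u$ with $u^\circ$,
$$\|\hat u-u^\circ\|_*^2\le4\|u^\circ-\chi\theta\|_*^2+8Z_n\|\hat u-u^\circ\|_2.$$
On $\mathcal D$ it follows that $\|\hat u-u^\circ\|_2\lesssim\|u^\circ-\chi\theta\|_*+Z_n$. Also $E\|u^\circ-\chi\theta\|_*^2\le A_2\|u^\circ-\chi\theta\|_2^2$. On $\mathcal X_0$, the error $|\hat\theta_n-\theta|$ is bounded, and does not exceed $|\hat u-\chi\theta|$. The theorem follows from (A.5)–(A.7). $\square$

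PROOF OF THEOREM 4.2. Use the functions (2.3), now with $M=\lceil n^{1/(2q+d_k)}\rceil$. Then $N/D^{\lfloor m/2\rfloor}\sim M^{m(d_k-1)}\to\infty$. Put
$$\delta=c\{\Psi(N,D)/n\}^{1/2}\sim cM^{-q},\qquad h_\gamma=\delta\,\zeta^TF_b.$$
The bumps forming $h_\gamma$ have disjoint supports and bounded coefficients. For small $c$, its profile therefore belongs to $\Theta_{q,1}$. So $h_\gamma$ belongs to both models, the other components being taken equal to 0 or to 1. Proposition 2.3 and (A3) give (2.2).

At each $x$, at most one bump is nonzero. Integrating first along a coordinate for which $b_j\ge d^{-1/2}$ gives $\int_{\mathcal X_0}\sum_l|\varphi(Mb^Tx-l)|\,dx\gtrsim1$. Since also $\sup|h_\gamma|\lesssim\delta$,
$$\int\min(\|h_\gamma\|,\delta)\,\pi(d\gamma)\gtrsim\delta.\tag{A.8}$$

a) The condition $2q>d-d_k$ gives $ND\le n^{1-4\eta}$ for some $\eta>0$ and large $n$. Apply Proposition 2.2 with $\Omega_i=X_i$ and $Y_i=\sigma_i$. Assumption (A1) holds because $k\le2m+1$. Let $\rho(u,v)=\min(\|u-v\|,\delta)$. For every estimate $T_n$, the triangle inequality and (A.8) give
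$$
\begin{aligned}
E_{Q_0}\rho(T_n,0)+\int E_{Q_\gamma}\rho(T_n,h_\gamma)\,\pi(d\gamma)
&\ge\frac18\iint\{\rho(T_n,0)+\rho(T_n,h_\gamma)\}\,dR_\gamma\,\pi(d\gamma)\\
&\ge\frac1{16}\int\rho(h_\gamma,0)\,\pi(d\gamma)\gtrsim\delta.
\end{aligned}\tag{A.9}
$$

b) Let $P_0$ and $P_\gamma$ be the laws of one observation with regression functions $0$ and $h_\gamma$. Then $dP_\gamma=(1+s_\gamma)\,dP_0$, where $s_\gamma(x,y)=yh_\gamma(x)$. Inner products and the norm $\|\cdot\|_{P_0}$ below refer to powers of $P_0$.

First, for $1\le j\le m$ and every function $u$ of $j$ observations,
$$n^j\int\langle u,s_\gamma^{\otimes j}\rangle^2\pi(d\gamma)\lesssim\frac{(n\delta^2)^j}{ND^{\lceil j/2\rceil}}\|u\|_{P_0}^2\lesssim\|u\|_{P_0}^2.\tag{A.10}$$
Indeed, let $u_b$ be the tensor $\langle u,(yF_b)^{\otimes j}\rangle$. The $j$-th tensor power of the operator bound (2.2) gives $\sum_b|u_b|^2\lesssim D^{-j}\|u\|_{P_0}^2$. As $\zeta$ has normal moments up to order $2j$, Wick's formula expresses $E(u_b\cdot\zeta^{\otimes j})^2$ as a bounded number of contractions of two copies of $u_b$. Each contraction takes at most $\lfloor j/2\rfloor$ partial traces in each copy, and a partial trace multiplies the Euclidean norm by at most $\sqrt D$. Thus $E(u_b\cdot\zeta^{\otimes j})^2\lesssim D^{\lfloor j/2\rfloor}|u_b|^2$, which proves the first inequality. For the second, $n\delta^2\ge D$ for large $n$, so the fraction increases with $j$. At $j=m$ it equals $c^{2m}$.

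Now let $T$ be as in (2.1), with Hoeffding decomposition $T=\sum_{|B|\le m}T_B$ under $P_0^n$. Under $P_\gamma^n$, its Hoeffding component with index $A$ is an orthogonal projection of
$$\sum_{B\supset A}\langle T_B,s_\gamma^{\otimes(B\setminus A)}\rangle,$$
where the inner product is taken over the coordinates in $B\setminus A$. There are at most $n^j$ sets $B\supset A$ with $|B\setminus A|=j$, and $P_\gamma\le2P_0$. By the Cauchy–Schwarz inequality,
$$E_{P_\gamma^n}T^2\lesssim\sum_B\sum_{A\subset B}n^{|B\setminus A|}\big\|\langle T_B,s_\gamma^{\otimes(B\setminus A)}\rangle\big\|_{P_0}^2.$$
Averaging over $\gamma$ and using (A.10) gives $\int E_{P_\gamma^n}T^2\,\pi(d\gamma)\le CE_{P_0^n}T^2$.

Consider $Q=(1-\epsilon)P_0^n+\epsilon\int P_\gamma^n\,\pi(d\gamma)$. Its marginals are $P_0$, by the symmetry of $\zeta$, and its covariates are independent. It satisfies (2.1) when $\epsilon=\min\{1,(\Lambda-1)/C\}$. Finally,
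$$E_Q\|T_n\|+\int E_{P_\gamma^n}\|T_n-h_\gamma\|\,\pi(d\gamma)\ge\epsilon\int\|h_\gamma\|\,\pi(d\gamma)\gtrsim\delta.$$

c) The parameters are now $t_0$ and $t_0+h_\gamma$, which lie in $\Theta$ for small $c$. A sign will choose between two candidate responses. Let $\Omega_i=(X_i,Y_i^+,Y_i^-)$, and take $(X_i,Y_i^{\sigma_i})$ as the observation.

In a *reference experiment*, let $(Y^+,Y^-)$ have conditional density $f_0\otimes f_0$. Put $w=\ell(X,Y^+)-\ell(X,Y^-)$ and $\bar w=w1\{|w|\le n^\eta\}$. Proposition 2.2 applies to the functions $\bar wF_b(X)$, and the signs have means $\bar w_ih_\gamma(X_i)+\xi_i$. The bound (A.9) holds for this experiment, with the parameters shifted by $t_0$.

In the *actual experiment*, write $t=h_\gamma(X)$, or $t=0$ under the parameter $t_0$. Define
$$\mu_t=\frac{f_t\otimes f_{-t}+f_{-t}\otimes f_t}2,\qquad\tau_t=\frac{f_t\otimes f_{-t}-f_{-t}\otimes f_t}{2\mu_t},$$
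with $0/0=0$. Let the $\Omega_i$ be i.i.d., with $(Y^+,Y^-)$ having conditional density $\mu_t$. Draw $\xi$ from the same conditional law as before, and give the signs the means $\tau_t(\Omega_i)+\xi_i\{1-\tau_t(\Omega_i)^2\}$, which lie in $[-1,1]$.

By Proposition 2.2 a), any $2m+1$ of the pairs $(\Omega_i,\sigma_i)$ are independent, with $E(\sigma_i\mid\Omega_i)=\tau_t(\Omega_i)$. Hence $Y_i^{\sigma_i}$ has conditional density exactly $f_t$, and (A1) holds.

It remains to compare the two experiments. By (A5), the square roots of $f_{\pm t}\otimes f_{\mp t}$ are within $O(t^2)$, in $L_2$, of $(f_0\otimes f_0)^{1/2}(1\pm tw/2)$. It follows that $\sqrt{\mu_t}$ is within $O(t^2)$ of $(f_0\otimes f_0)^{1/2}$. The squared Hellinger distance between the two laws of $\Omega$ is thus $O(n\delta^4)$.

Where $f_0\otimes f_0>0$, write the two square roots as $(f_0\otimes f_0)^{1/2}(1\pm tw/2+e_\pm)$. Under the reference law, $Ee_\pm^2\lesssim\delta^4$. The function $(x^2-y^2)/(x^2+y^2)$ is bounded, and is smooth near $(1,1)$. Therefore
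$$|\tau_t-tw|+\tau_t^2\lesssim|e_+|+|e_-|+t^2w^2.$$
Moreover, $E(w-\bar w)^2$ decreases faster than any power of $n$. So, under the reference law, the two conditional means of each sign differ by $O(\delta^2)$ in $L_2$.

The reference means lie in $[-1/2,1/2]$. The expected squared Hellinger distance between the two laws of $\sigma$ given $(\Omega,\xi)$ is consequently $O(n\delta^4)$. Since $2q>d_k$, we have $n\delta^4\to0$, and the total variation distance between the experiments tends to zero uniformly in $\gamma$. As $\rho\le\delta$, (A.9) carries over to the actual experiment.

*Stationarity.* Concatenate independent segments. With probability $1/2$ a segment is a single observation with the given marginal law; otherwise it is a copy of the sample constructed in a) or c) for size $2n$. The position within the current segment is an irreducible, aperiodic Markov chain on $2n+1$ states. Start it from its stationary law, which is uniform.

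Given the chain, any $k$ observations are independent with the prescribed marginal, and the covariates are i.i.d. The same is then true unconditionally. The chain is finite and the segments are bounded in length, so the stationary sequence is geometrically $\phi$-mixing.

With probability $(n+1)/(2n+1)$, the times $1,\ldots,n$ fall in one long segment. Their position in it has a law free of the parameter, and for each position (A.9) applies with sample size $2n$. $\square$

PROOF OF COROLLARY 4.1. The upper bounds are in Theorem 4.1. If $d^*=r$, the lower bound is the classical one for independent observations and a function of $r$ coordinates (Stone (1982)). If $d^*>r$, then $d^*=d_k>1$ and Theorem 4.2 applies. For c), if $d_k>r$, then $2q\ge d-1>d-d_k$, so b) is available. By (1.1), the displayed condition is equivalent to $d_k\le r$. $\square$

PROOF OF COROLLARY 4.2. For the upper bound, use Definition 3.1 with $Y_i=1$ and $\|\cdot\|_*=\|\cdot\|_2$. Then $\nu$ is again a centered sample mean. The proof of (A.6) needs only that the density is bounded, and $\mathcal D$ always holds.

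For the lower bound, let $\Omega_i=(X_i^+,X_i^-)$ be uniform on $\mathcal X^2$. Apply Proposition 2.2 to $F_b(X^+)-F_b(X^-)$, with $M$ as in Theorem 4.2, and observe $X_i^{\sigma_i}$. These observations are $k$-wise independent with density $1+h_\gamma-\int_{\mathcal X}h_\gamma$, which is in $\Theta$ for small $c$. Each coordinate of $F_b$ has integral $O(1/M)$, so the $\pi$-mean of $(\int_{\mathcal X}h_\gamma)^2$ is $O(\delta^2/M)$. Thus (A.8) holds for $h_\gamma-\int_{\mathcal X}h_\gamma$, and (A.9) follows as before. $\square$

PROOF OF COROLLARY 4.3. Retain every $j$-th observation, where $j=\lceil C'\log n\rceil$. In the proof of Theorem 4.1, (2.1) was used only for the polynomial $H$ of Proposition 2.1 and for the central moments of the counts. Each of these is a combination of at most $n^{C}$ products, with coefficients at most $n^C$. Each product has at most $k$ factors, which are functions of single observations with bounded moments of all orders.

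For variables measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, one has $|\operatorname{Cov}(U,V)|\lesssim\alpha^{1/2}(EU^4\,EV^4)^{1/4}$ (Davydov (1968)). Group the factors of a product by time index, and apply this inequality at most $k-1$ times. The expectation of the product then differs from its value under independence by $O(\alpha_k(j)^{1/2})$. For large $C'$ the total difference is $o(1)$, and the proof of Theorem 4.1 applies to the retained observations. $\square$
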